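\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Reducing transfer and retention in continual learning\\ to a scalar calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear teacher-student model with a low-dimensional latent variable, Hiratani (2024) found that knowledge transfer and retention are explicit polynomials in the feature and readout similarities of two tasks. That derivation replaces pseudo-inverses by scaled transposes, without bounding the resulting error, and then evaluates moments of order up to eight. Here we give a short, self-contained proof that needs neither step. The errors are exact polynomials in a few small overlap matrices. Each overlap is close to a scalar, in a sense that is preserved by sums and products, so the calculation can be done with numbers. This proves the formulas in expectation, with a remainder proportional to the ratio of latent to active input dimension. The same calculation covers the vanilla model, activity gating, plasticity gating and Euclidean weight regularization. A rank argument gives the retention bound for the Fisher information metric.
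\end{abstract}

\section{Introduction}
A network trained on two related tasks may carry useful knowledge from the first to the second, and it may lose the first while learning the second. Hiratani \citep{hiratani} quantified both effects in a model that separates the similarity $\rho_a$ of input features from the similarity $\rho_b$ of readouts. The main result is that, when the latent dimension is small relative to the input dimension, transfer and retention approach
\[
\rho_a(2\rho_b-\rho_a) \qquad\text{and}\qquad 1-\rho_a^2(1-2\rho_a\rho_b+\rho_a^2).
\]
Thus, attaching new outputs to old features is far more damaging than attaching old outputs to new features.

The derivation is much more involved than the answer. It expresses the weights through singular value decompositions, approximates pseudo-inverses and projections by polynomials, and averages products of four, six and eight matrix entries with Isserlis' theorem. Further expansions are needed for each regularizer. The effect of the approximations on the expected errors is not estimated.

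We avoid these expansions by following the network's residual, for which there is an exact one-line recursion. We then prove that its matrix coefficients may be replaced by scalars. The only joint moment of the two tasks that we evaluate is the covariance of two entries. The proof applies to the exact trained network, whether the latent dimension is fixed or growing.

Sections \ref{sec_vanilla}--\ref{sec_reg} state the results. Appendices \ref{app_main} and \ref{app_tall} contain the whole proof of the main result and of its versions with gating and Euclidean regularization.

\section{Related works}
The model and the two-task limiting formulas are due to Hiratani \citep{hiratani}, as is the use of the near-scalar Gram matrix of a tall mixing matrix in this model. Li and Hiratani \citep{li} extended the analysis to several tasks, again starting from the scaled-transpose approximation. Zheng et al.\ \citep{zheng} studied data selection at leading order in a variant of the model, and their expression for forgetting displays the factorization that we use in exact form. The view of sequential regression as successive corrections of a residual is standard \citep{evron}. For tasks related by a random rotation, Goldfarb et al.\ \citep{goldfarb} computed the worst-case expected forgetting exactly, using integrals over the orthogonal group.

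Our tools also have precedents. The substitution rule is a matrix form of the delta method, organized in the spirit of the calculus of deterministic equivalents \citep{dobriban}. Moment bounds for extreme Gaussian singular values are known; see Sarkar et al.\ \citep{sarkar}. The short proof included here combines the Gaussian test vector of Sankar, Spielman and Teng \citep{sankar} with the comparison of a maximum to a high moment, as in Barvinok \citep{barvinok}. Our contribution is to assemble these ideas into one elementary proof with a controlled remainder.

\section{Teacher-student model and learning rules}\label{sec_model}
We use the setting of \citep{hiratani}. Task $\mu\in\{1,2\}$ has input $A_\mu\bm s$ and target $B_\mu\bm s$, where $\bm s\sim\mathcal N(0,I)$, $A_\mu\in\Real^{N_x\times N_s}$ and $B_\mu\in\Real^{N_y\times N_s}$. The entries of $A_1$ and $B_1$ are independent $\mathcal N(0,1/N_s)$ variables. Independently at each position, $A_2$ copies the entry of $A_1$ with probability $\rho_a\in[0,1]$ and redraws it otherwise. The matrix $B_2$ is obtained from $B_1$ in the same way, with probability $\rho_b\in[0,1]$.

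The gates are diagonal matrices $D_\mu=\operatorname{diag}(g^\mu_1,\dots,g^\mu_{N_x})$, independent of the tasks. Independently for each $i$, the gate $g^1_i$ is Bernoulli$(\alpha)$, and $g^2_i$ copies it with a fixed probability $\rho_g$ and is redrawn otherwise. Taking $\alpha=1$ removes gating. We write
\begin{align}
 n\equiv\alpha N_x,\qquad \delta\equiv N_s/n,\qquad \tilde\alpha\equiv\rho_g+(1-\rho_g)\alpha,
\end{align}
so that $\avg{g^1_ig^2_i}=\alpha\tilde\alpha$, where angle brackets denote expectation.

The student outputs $WX_\mu\bm s$, with $X_\mu$ given in the table below. Its mean-squared error is $\epsilon_\mu[W]=\norm{B_\mu-WX_\mu}_F^2/N_y$. We set $W_0=0$ and let $W_\mu$ be the limit of the flow
\begin{align}\label{eq_flow}
 \dot W=(B_\mu-WX_\mu)A_\mu^TD_\mu-\tfrac1\delta\big(\tfrac1\gamma-1\big)(W-W_{\mu-1}),
 \qquad W(0)=W_{\mu-1}.
\end{align}
This equation contains four learning rules from \citep{hiratani}. The last column defines an effective feature similarity $c$.
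\begin{center}
\begin{tabular}{lcccc}
\toprule
Model & $\alpha$ & $\gamma$ & $X_\mu$ & $c$\\
\midrule
Vanilla & $1$ & $1$ & $A_\mu$ & $\rho_a$\\
Activity gating & $(0,1]$ & $1$ & $D_\mu A_\mu$ & $\tilde\alpha\rho_a$\\
Plasticity gating & $(0,1]$ & $1$ & $A_\mu$ & $\rho_a$\\
Euclidean regularization & $1$ & $(0,1]$ & $A_\mu$ & $\rho_a$\\
\bottomrule
\end{tabular}
\end{center}
Transfer and retention are
\begin{align}
 \Delta\epsilon_{TF}\equiv\avg{\epsilon_2[W_0]-\epsilon_2[W_1]},\qquad
 \Delta\epsilon_{RT}\equiv\avg{\epsilon_1[W_0]-\epsilon_1[W_2]}.
\end{align}

We average over gates conditionally on the event $\Ev$ that $|\tr D_\mu-n|\le n/2$ for both tasks. Without gating, $\Ev$ is certain. In general, Chebyshev's inequality gives $\Pr[\Ev^c]\le 8/n\le8\delta$. Some restriction of this kind is necessary, because rare gates with few active units can make the unrestricted mean error infinite (Appendix \ref{app_gates}).

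The notation $\Order(t)$ means a quantity bounded in absolute value by $Ct$ whenever $\delta\le\delta_0$. The positive constants $C$ and $\delta_0$ do not depend on the dimensions or on any other model parameter.

\section{Impact of task similarity in the vanilla model}\label{sec_vanilla}
\paragraph{Main result} \emph{In the vanilla model, for all $\rho_a,\rho_b\in[0,1]$,}
\begin{subequations}\label{eq_vanilla}
\begin{align}
 \Delta\epsilon_{TF}&=\rho_a(2\rho_b-\rho_a)+\Order(N_s/N_x),\\
 \Delta\epsilon_{RT}&=1-\rho_a^2(1-2\rho_a\rho_b+\rho_a^2)+\Order(N_s/N_x).
\end{align}
\end{subequations}

Let us see where these polynomials come from. Define the $N_s\times N_s$ overlap matrices $M_{\mu\nu}=A_\mu^+A_\nu$, where $A^+=(A^TA)^{-1}A^T$. The two residuals are exactly
\begin{align}
 B_2-W_1A_2=B_2-B_1M_{12},\qquad W_2A_1-B_1=(B_2-B_1M_{12})M_{21}.
\end{align}
In words, the correction made on task 2 leaks into task 1 through $M_{21}$. If both overlaps are replaced by the number $\rho_a$, the first residual has mean-squared error $1-2\rho_a\rho_b+\rho_a^2$, and the second has $\rho_a^2$ times that error. This is Eq.~\ref{eq_vanilla}.

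The replacement is justified in Appendix \ref{app_tall}. An overlap fluctuates by order $\sqrt\delta$, but its mean is displaced only by order $\delta$. Terms with one fluctuation and terms with several therefore both contribute $\Order(\delta)$.

\section{Task-dependent gating}\label{sec_gating}
\subsection{Activity gating}
Gating the activity changes only the scalar that replaces the overlaps, which becomes $\tilde\alpha\rho_a$. Hence (Appendix \ref{app_main})
\begin{subequations}\label{eq_gating}
\begin{align}
 \Delta\epsilon_{TF}&=\tilde\alpha\rho_a(2\rho_b-\tilde\alpha\rho_a)+\Order(\delta),\\
 \Delta\epsilon_{RT}&=1-\tilde\alpha^2\rho_a^2(1-2\tilde\alpha\rho_a\rho_b+\tilde\alpha^2\rho_a^2)+\Order(\delta).
\end{align}
\end{subequations}
Independent gates have $\tilde\alpha=\alpha$. The adaptive-gating formula of \citep{hiratani}, in which $\rho_g$ is set from the limiting mean probe error, is the case $\rho_g=\max\{0,\rho_a(2\rho_b-\rho_a)\}$.

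\subsection{Plasticity gating}
When only plasticity is gated, the scalar is again $\rho_a$. Eq.~\ref{eq_vanilla} then holds with remainder $\Order(\delta)$, so the gating level has no effect at leading order.

\section{Weight regularization}\label{sec_reg}
\subsection{Euclidean metric}
The Euclidean penalty multiplies every scalar overlap by $\gamma$, including the overlap of a task with itself. With $r=\gamma\rho_a$, we obtain (Appendix \ref{app_main})
\begin{subequations}\label{eq_euclid}
\begin{align}
 \Delta\epsilon_{TF}&=r(2\rho_b-r)+\Order(\delta),\\
 \Delta\epsilon_{RT}&=1-r^2(1-2r\rho_b+r^2)+2r(1-\gamma)(\rho_b-r)-(1-\gamma)^2+\Order(\delta).
\end{align}
\end{subequations}

\subsection{Fisher information metric}
Suppose that task 1 is learned as in the vanilla model, so that transfer is unchanged, and that $W_2$ minimizes
\begin{align}\label{eq_fisher_loss}
 \ell[W]=\tfrac12\norm{B_2-WA_2}_F^2+\tfrac\lambda2\norm{(W-W_1)A_1}_F^2,\qquad\lambda>0.
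\end{align}
If $[A_1,A_2]$ has full column rank, both terms can be made zero and nothing is forgotten. Accounting for the remaining event gives, for $\rho_a<1$ and uniformly in $\lambda$ (Appendix \ref{app_fisher}),
\begin{align}\label{eq_fisher}
 \Delta\epsilon_{RT}=1-\Order\Big(\frac{N_s}{N_x(1-\rho_a^2)}\Big).
\end{align}

\section{Discussion}
The dependence of transfer and retention on task similarity follows from one recursion and one substitution rule. Gating and Euclidean regularization change only the numbers that are substituted. Because the rule applies to polynomials of any degree, it also gives the multi-task formula of \citep{li} in a few lines (Appendix \ref{app_many}). It requires each mixing matrix to be Gaussian, but does not require them to be jointly Gaussian. This suits the copy-or-redraw construction, which is not jointly Gaussian when $0<\rho_a<1$.

\paragraph{Limitations}
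We have not optimized the constants. We do not address the nonlinear soft-thresholding model of \citep{hiratani}, the diagonal Fisher approximation, or gates chosen from the realized probe error rather than its mean.

{\small
\begin{thebibliography}{9}
\bibitem{hiratani} N. Hiratani. Disentangling and mitigating the impact of task similarity for continual learning. arXiv:2405.20236, 2024.
\bibitem{li} Z. Li and N. Hiratani. Optimal task order for continual learning of multiple tasks. \emph{ICML}, 2025. arXiv:2502.03350.
\bibitem{zheng} C. X. Zheng et al. Data selection for continual learning: a theoretical analysis of sample scoring under task similarity. arXiv:2612.21719, 2026.
\bibitem{evron} I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem{goldfarb} D. Goldfarb, I. Evron, N. Weinberger, D. Soudry and P. Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting: an analytical model. \emph{ICLR}, 2024. arXiv:2401.12617.
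\bibitem{dobriban} E. Dobriban and Y. Sheng. Distributed linear regression by averaging. \emph{Annals of Statistics}, 2021. arXiv:1810.00412.
\bibitem{sarkar} P. Sarkar, K. Khare and S. Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: applications and limitations. arXiv:2602.21487, 2026.
\bibitem{sankar} A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 2006.
\bibitem{barvinok} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Foundations of Computational Mathematics}, 2002.
\end{thebibliography}
}

\appendix

\section{Vanilla, gating and Euclidean regularization models}
\subsection{Proof of Eqs.~\ref{eq_vanilla}, \ref{eq_gating} and \ref{eq_euclid}}\label{app_main}
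Let $\tau(M)\equiv\tr M/N_s$, and define the $N_s\times N_s$ matrices
\begin{align}
 G_{\mu\nu}\equiv\delta\,A_\mu^TD_\mu X_\nu,\qquad
 K_\mu\equiv\gamma G_{\mu\mu}+(1-\gamma)I,\qquad
 M_{\mu\nu}\equiv\gamma K_\mu^{-1}G_{\mu\nu}.
\end{align}
In all four models, $G_{\mu\mu}=\delta(D_\mu A_\mu)^T(D_\mu A_\mu)$. Thus $K_\mu$ is almost surely positive definite on $\Ev$ when $\delta\le1/2$. Put $c_{\mu\mu}=1$ and $c_{12}=c_{21}=c$. Appendix \ref{app_tall} proves the following rule.

\paragraph{Substitution rule}
\emph{Let $f(M)$ be a fixed polynomial in the matrices $M_{\mu\nu}$ and their transposes. Let $f(m)$ be the number obtained by replacing $M_{\mu\nu}$ and $M_{\mu\nu}^T$ with $m_{\mu\nu}=\gamma c_{\mu\nu}$. Then, with constants depending only on $f$,}
\begin{align}\label{eq_rule}
 \avg{\tau(f(M))}=f(m)+\Order(\delta).
\end{align}

\paragraph{Solution of the learning dynamics}
Write $R_\mu\equiv B_\mu-W_{\mu-1}X_\mu$. Eq.~\ref{eq_flow} is solved by $W=W_{\mu-1}+S(t)A_\mu^TD_\mu$, where $S(0)=0$ and $\dot S=R_\mu-SK_\mu/(\gamma\delta)$. Since $K_\mu$ is positive definite, $S(t)\to\gamma\delta R_\mu K_\mu^{-1}$. Therefore
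\begin{align}\label{eq_recursion}
 W_\mu X_\nu=W_{\mu-1}X_\nu+R_\mu M_{\mu\nu}.
\end{align}
Starting from $W_0=0$, we get
\begin{align}\label{eq_residuals}
 B_2-W_1X_2=B_2-B_1M_{12},\qquad
 B_1-W_2X_1=B_1(I-M_{11}+M_{12}M_{21})-B_2M_{21}.
\end{align}

\paragraph{Transfer and retention performance}
The readouts satisfy $\avg{B_\mu^TB_\mu}=\frac{N_y}{N_s}I$ and $\avg{B_1^TB_2}=\rho_b\frac{N_y}{N_s}I$. Hence $\avg{\epsilon_\mu[W_0]}=1$, and for $P,Q$ independent of the readouts,
\begin{align}\label{eq_readout}
 \tfrac1{N_y}\avg{\norm{B_1P-B_2Q}_F^2}_B=\tau(P^TP)-2\rho_b\,\tau(P^TQ)+\tau(Q^TQ).
\end{align}
Apply the substitution rule to each trace, and put $r=\gamma c$. For the two residuals in Eq.~\ref{eq_residuals}, the pair $(P,Q)$ becomes $(r,1)$ and $(1-\gamma+r^2,\,r)$, respectively. Thus
\begin{subequations}
\begin{align}
 \Delta\epsilon_{TF}&=r(2\rho_b-r)+\Order(\delta),\\
 \Delta\epsilon_{RT}&=1-(1-\gamma+r^2)^2+2\rho_br(1-\gamma+r^2)-r^2+\Order(\delta).
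\end{align}
\end{subequations}
The four rows of the table give Eq.~\ref{eq_vanilla}, Eq.~\ref{eq_gating}, the plasticity-gating result and Eq.~\ref{eq_euclid}. \qed

\subsection{Remarks on the average over gates}\label{app_gates}
Consider activity gating with $\alpha<1$ and $\rho_a<1$, without conditioning. With positive probability, both gates open exactly the same $N_s$ units and every entry of $A_2$ is redrawn. Then $M_{12}=Z_1^{-1}Z_2=M_{21}^{-1}$ for independent square standard Gaussian matrices $Z_1,Z_2$. The residuals are $B_2-B_1M_{12}$ and $B_1-B_2M_{21}$. Both have infinite mean square, because each diagonal entry of $(Z_\mu^TZ_\mu)^{-1}$ is distributed as $1/\chi^2_1$ (see Appendix \ref{app_gauss}). This is why we condition on $\Ev$.

One may instead hold the gates fixed and average only over the tasks. Appendix \ref{app_tall} also gives $\avg{|\tau(f(M))-f(m)|}=\Order(\sqrt\delta)$. By Markov's inequality and $\Pr[\Ev]\to1$, the difference between such an average and its limiting formula tends to zero in probability over the unconditioned gates.

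\subsection{More than two tasks}\label{app_many}
In the model of \citep{li}, there are $L$ ungated tasks, with entrywise correlation matrices $C^{in}$ for the features and $C^{out}$ for the readouts. Collect $A_\mu,B_\mu,R_\mu$ into block rows $A,B,R$. Let $\mathbf M=(M_{\mu\nu})$, and let the superscript $U$ denote the strictly upper (block) triangular part. Eq.~\ref{eq_recursion} gives $B=R(I+\mathbf M^U)$ and $W_LA=R\mathbf M$, so
\[
 B-W_LA=B\big(I-(I+\mathbf M^U)^{-1}\mathbf M\big).
\]
As $\mathbf M^U$ is nilpotent, the blocks in parentheses are polynomials in the overlaps. Appendix \ref{app_gram} treats one pair of tasks at a time, so the rule applies with $m_{\mu\nu}=C^{in}_{\mu\nu}$. Averaging over readouts as above gives, for fixed $L$,
\[
 \sum_{\mu=1}^L\avg{\epsilon_\mu[W_L]}
 =\big\lVert (C^{out})^{1/2}\big(I-(I+C^{in,U})^{-1}C^{in}\big)\big\rVert_F^2+\Order(\delta).
\]

\section{Regularization in the Fisher information metric}\label{app_fisher}
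Let $W_2^{v}$ be the vanilla solution. By Eq.~\ref{eq_recursion}, $W_1A_1=B_1$ and $W_2^vA_2=B_2$. The inequality $\ell[W_2]\le\ell[W_2^v]$ therefore implies $\epsilon_1[W_2]\le\epsilon_1[W_2^v]$. The variable $\avg{\epsilon_1[W_2^v]}_B$ has a bounded second moment, by Eq.~\ref{eq_readout} and the bound $\norm{f(M)}\lesssim1$ of Appendix \ref{app_tall}.

Put $q=N_x(1-\rho_a)$. Since $1-\rho_a^2\le2(1-\rho_a)$, it suffices to show that $\avg{\epsilon_1[W_2]}=\Order(N_s/q)$. For $q<4N_s$, this follows from the comparison just made.

Let $q\ge4N_s$. By the Chernoff and union bounds, outside an event of probability at most $N_se^{-q/8}$, every column of $A_2$ has at least $q/2\ge2N_s$ redrawn entries. Fix such a pattern of redrawn positions. Given $A_1$ and the preceding columns of $A_2$, the next column has a density on an affine space of dimension at least $2N_s$. It thus almost surely avoids their span, which has smaller dimension. So $[A_1,A_2]$ has full column rank, the minimum of $\ell$ is zero, and $\epsilon_1[W_2]=0$. Cauchy--Schwarz on the exceptional event now gives
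\[
 \avg{\epsilon_1[W_2]}=\Order\big(\sqrt{N_s}\,e^{-q/16}\big)=\Order(N_s/q).
\]
This proves Eq.~\ref{eq_fisher}. \qed

\section{Properties of tall random matrices}\label{app_tall}
\subsection{Nearly scalar matrices}\label{app_algebra}
Let $\norm{\cdot}$ be the spectral norm, and let $\norm{M}_\tau\equiv\tau(M^TM)^{1/2}$. We use
\[
 \norm{MM'}_\tau\le\norm{M}\,\norm{M'}_\tau,\qquad |\tau(MM')|\le\norm{M}_\tau\norm{M'}_\tau.
\]
For a random variable $\xi\ge0$, write $\xi\lesssim t$ if $\avg{\xi^p}^{1/p}=\Order(t)$ for every fixed $p\ge1$; both $C$ and $\delta_0$ may depend on $p$. Such bounds can be added and multiplied, by the Minkowski and Cauchy--Schwarz inequalities. For a bounded deterministic number $m$, write $M\simeq m$ if
\begin{align}\label{eq_def}
 \norm{M}\lesssim1,\qquad \norm{M-mI}_\tau\lesssim\sqrt\delta,\qquad \avg{\tau(M)}=m+\Order(\delta).
\end{align}
This relation is preserved by transposes and by linear combinations with bounded coefficients. It has two further properties.

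\paragraph{Products} \emph{If $M\simeq m$ and $M'\simeq m'$, then $MM'\simeq mm'$.}
The first condition in Eq.~\ref{eq_def} follows from $\norm{MM'}\le\norm{M}\norm{M'}$. With $E=M-mI$ and $E'=M'-m'I$,
\[
 MM'-mm'I\;=\;ME'+m'E\;=\;mE'+m'E+EE'.
\]
The middle expression gives the second condition. The last gives the third, since $|\tau(EE')|\lesssim\delta$.

\paragraph{Inverses} \emph{If $K\simeq1$ and $\norm{K^{-1}}\lesssim1$, then $K^{-1}\simeq1$.}
With $E=K-I$,
\[
 K^{-1}-I\;=\;-K^{-1}E\;=\;-E+K^{-1}E^2.
\]
Again the middle expression gives the second condition. The last gives the third, since $|\tau(K^{-1}E^2)|\le\norm{K^{-1}}\norm{E}_\tau^2\lesssim\delta$.

\subsection{Norms of a Gaussian matrix}\label{app_gauss}
\emph{Let $Z$ be an $h\times d$ matrix of independent standard normal entries, with $h\ge4d$, and let $k=\lfloor h/4\rfloor$. Then}
\begin{align}\label{eq_gauss}
 \avg{\norm{Z^TZ}^k}^{1/k}\le6h,\qquad \avg{\norm{(Z^TZ)^{-1}}^k}^{1/k}\le16/h.
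\end{align}

Let $T$ be $Z$ or $Z(Z^TZ)^{-1}$, so that $\norm{T}^2$ is the norm to be bounded. In both cases, the law of $T$ is invariant under right multiplication by orthogonal matrices. Take an independent $\bm z\sim\mathcal N(0,I_d)$. If $\bm v$ is a top right singular vector of $T$, then $\norm{T\bm z}\ge\norm{T}\,|\bm v^T\bm z|$. Hence
\[
 \avg{\norm{T}^{2k}}\avg{z_1^{2k}}\le\avg{\norm{T\bm z}^{2k}}=\avg{\norm{\bm z}^{2k}}\avg{\norm{T\bm e_1}^{2k}}.
\]
Because $k\ge d$,
\[
 \frac{\avg{\norm{\bm z}^{2k}}}{\avg{z_1^{2k}}}=\prod_{i=0}^{k-1}\frac{d+2i}{1+2i}
 \le\prod_{i=0}^{k-1}\frac{d+i}{1+i}=\binom{d+k-1}{k}\le4^k.
\]
It remains to bound a single column. For $T=Z$, the variable $\norm{T\bm e_1}^2$ is $\chi^2_h$, with $k$-th moment $\prod_{i=0}^{k-1}(h+2i)\le(3h/2)^k$. In the other case, $\norm{T\bm e_1}^2=[(Z^TZ)^{-1}]_{11}$ is the inverse squared distance from the first column of $Z$ to the span of the others. It is thus distributed as $1/\chi^2_{h-d+1}$, with $k$-th moment $\prod_{i=1}^k(h-d+1-2i)^{-1}\le(4/h)^k$. This proves Eq.~\ref{eq_gauss}. \qed

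\subsection{Proof of the substitution rule}\label{app_gram}
We check the three conditions for $G_{\mu\nu}\simeq c_{\mu\nu}$. Write $E=G_{\mu\nu}-c_{\mu\nu}I$, and let $\avg{\cdot}_0$ denote expectation before conditioning on $\Ev$.

\paragraph{Norm}
Fix gates in $\Ev$. The nonzero rows of $\sqrt{N_s}D_\mu A_\nu$ form an $h\times N_s$ standard Gaussian matrix with $n/2\le h\le3n/2$. Since $h\ge N_s/(2\delta)$, Eq.~\ref{eq_gauss} applies for small $\delta$, with $k$ exceeding any prescribed $p$. Consequently,
\[
 \norm{G_{\mu\nu}}\le\delta\norm{D_\mu A_\mu}\norm{D_\mu A_\nu}\lesssim1,\qquad \norm{G_{\mu\mu}^{-1}}\lesssim1.
\]

\paragraph{Fluctuation}
Before conditioning, the $(j,l)$ entry of $nG_{\mu\nu}$ is the sum of the $N_x$ independent variables
\[
 \xi_i=N_s\,g^\mu_i(A_\mu)_{ij}(X_\nu)_{il}.
\]
Their mean is $\alpha c_{\mu\nu}$ if $j=l$ and zero otherwise. Thus $nE_{jl}=\sum_i\eta_i$, where $\eta_i=\xi_i-\avg{\xi_i}_0$. Moreover, $|\xi_i|\le g_i^\mu|zz'|$ for standard normal variables $z,z'$ independent of the gates, so $\avg{|\eta_i|^p}_0\le C_p\alpha$ for every $p\ge1$.

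For an integer $p$, a term in the expansion of $\avg{(\sum_i\eta_i)^{2p}}_0$ vanishes if some index occurs only once. The other terms have $u\le p$ distinct indices, and together contribute at most $C_p'\sum_{u\le p}(\alpha N_x)^u=\Order(n^p)$. For $\delta\le1/16$, conditioning on $\Ev$ at most doubles this moment. Hence $E_{jl}^2\lesssim1/n$ uniformly in $j,l$, and Minkowski's inequality gives
\[
 \norm{E}_\tau^2=\frac1{N_s}\sum_{j,l}E_{jl}^2\lesssim\frac{N_s}{n}=\delta,
\]
both before and after conditioning.

\paragraph{Mean}
We have $\avg{E}_0=0$, which settles the case without gating. With gating,
\[
 \Pr[\Ev]\,|\avg{\tau(E)}|=|\avg{\tau(E)\mathbf 1_{\Ev^c}}_0|
 \le\avg{\norm{E}_\tau^2}_0^{1/2}\Pr[\Ev^c]^{1/2}=\Order(\delta).
\]

\paragraph{Conclusion}
We have shown that $G_{\mu\nu}\simeq c_{\mu\nu}$, and so $K_\mu\simeq1$. Also $\norm{K_\mu^{-1}}\le\max\{1,\norm{G_{\mu\mu}^{-1}}\}\lesssim1$. The inverse and product properties give $M_{\mu\nu}=\gamma K_\mu^{-1}G_{\mu\nu}\simeq\gamma c_{\mu\nu}$. Taking transposes, products and sums, we obtain $f(M)\simeq f(m)$, whose third condition is Eq.~\ref{eq_rule}. \qed

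\end{document}
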